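# Learning Halfspaces after Semi-Random Entity Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two peers hold different features of the same $m$ entities. Entity resolution joins their tables, sometimes wrongly, and a learner sees only the joined table. We study a semi-random model of this pipeline. At most $\eta m$ wrong pairs of records can be confused. These pairs form a hidden graph of bounded degree that is independent of the data. The resolver is otherwise arbitrary: it may read all features and classes before deciding which of these mistakes to make.

We show that every linearly separable distribution on $\mathbb R^d$ can then be learned to error $7\eta+\varepsilon$ from $d^{O(\log d)}\mathrm{poly}(1/\varepsilon)$ rows, in time polynomial in the size of the table. No margin is assumed and $\eta$ need not be known. The classifier returned is not linear. For every fixed $c>0$, polynomial resources give error $O(d^c\eta)+\varepsilon$. With a known margin $\gamma$, the same bounds hold with $1/\gamma^2$ in place of $d$.

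No learner can guarantee error of smaller order than $\eta$. Moreover, Ridge-regularized convex loss minimization can have error $1/2$ once $\eta\ge40\gamma$, even if no mistake crosses classes. Whether error $O(\eta)$ is attainable in polynomial time remains open.

## 1 Introduction

Organisations that describe the same people by different features can learn more together than apart. They must first decide which of their records belong together. This step, entity resolution, makes mistakes, and it is often run by a third party who hands over nothing but the links [12].

Nock, Hardy, Henecka, Ivey-Law, Patrini, Smith and Thorne [20] asked what these mistakes do to learning. They write the mistakes as a product of $T$ transpositions and bound the drift of Ridge-regularized linear classifiers. For mistakes of constant magnitude, the bound vanishes when $T=o(\sqrt m)$. They deduce that large margins bring immunity, and they recommend that the resolver use the classes.

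This leaves two difficulties. A resolver with a fixed error rate makes of order $m$ mistakes. Also, a resolver that reads the classes makes mistakes that depend on the data, whereas the classical corrections for linkage error [15, 21] need known error probabilities that do not depend on the response. We therefore ask:

> *can we learn efficiently when a constant fraction of the links is wrong and the resolver has looked at the data?*

Some restriction is needed. Unrestricted swaps can flip the labels of chosen examples. Under such noise, no polynomial-time algorithm learns halfspaces to within a constant factor of the noise rate, assuming that random XOR formulas are hard to refute [5]. The distribution-free polynomial-time guarantees we know for adversarial corruptions lose a factor close to $d$ [13] or to $1/\gamma$ [3, 17].

We separate the *opportunity* for a mistake from the *decision* to make it. That two people have similar names is a coincidence, and we take it to be independent of their data given the blocking variables. What the resolver does about it is arbitrary. Sloan [22] treated label noise in this way, in the model now called Massart noise. Here the features are corrupted as well, so false rows may fill regions where no true example lies.

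**Our contribution —** Let $\eta$ be the number of confusable pairs per entity. Let $\Gamma$ be of order $\sqrt d$ for linearly separable data, or $1/\gamma$ for data with a known margin $\gamma$. In the model of Section 2, with bounded degree and a bounded number of blocks, we prove the following.

- (i) For every integer $r\ge1$, error $(3+2\Gamma^{1/(2r)})\eta+\varepsilon$ is achievable from $(\Gamma^r/\varepsilon)^{O(1)}$ rows, in time polynomial in the size of the table. Taking $r$ of order $\log\Gamma$ gives $7\eta+\varepsilon$.
- (ii) Error of order $\eta$ is unavoidable, whatever the running time.
- (iii) Convex loss minimization can fail completely once $\eta\ge40\gamma$, even when all mistakes stay within classes.

The positive result extends to Boolean functions of a few large-margin halfspaces. It also extends to any noise that is dominated by a distribution the learner can sample.

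The idea is as follows. A permutation does not change the records that each peer holds, so the learner can manufacture false rows by pairing records at random. It cannot subtract them from the data, since it does not know which mistakes the resolver chose. It can use them to bound the contribution of false rows to any *nonnegative* statistic. We therefore need a signed statistic $a$ and a nonnegative statistic $b\ge|a|$ whose ratio predicts the class. This is a problem of rational approximation, and degree $O(\log(1/\gamma))$ suffices for it.

The closest work on linked data is by Chen, Gentile, Kaplan and Koren [4], who also use a candidate graph independent of the sample. Their learner is given the graph, and obtains vanishing excess classification risk through empirical risk minimization. Ours sees only an adversarially chosen matching, and running time is the main issue.

The closest algorithms are those for Massart noise, which reach error $\eta+\varepsilon$ in polynomial time [6, 8]. We borrow from this line the ideas of classifying one region at a time [6], of combining this with boosting [7], and of removing the margin by Forster transforms [8, 9]. Our polynomials are Newman's [19]. They were brought to complexity theory in [2] and used for noise-free learning with a margin in [14]. To our knowledge, their use against dominated noise is new.

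Section 2 sets up the model and Section 3 examines convex losses. Section 4 gives the algorithm, and Sections 5 and 6 give its guarantees. Section 7 contains the lower bound and Section 8 concludes. All proofs are in the Appendix.

## 2 Definitions

**Supervised learning, errors —** The ideal sample $S$ consists of $m$ independent entities $(x_i,y_i,z_i)$ drawn from a distribution $\mathcal D$. Here $x_i\in\mathbb R^d$ is the observation and $y_i\in\{-1,1\}$ is the class. The *blocking key* $z_i$ takes at most $Z$ values and may depend on $(x_i,y_i)$ in any way. It may be a postal code, the class itself, or a constant. Entities with the same key form a *block*.

We call $\mathcal D$ *separable* if $y(w^\top x-w_0)>0$ almost surely for some $(w,w_0)$. It has *margin* $\gamma\in(0,1/2]$ if $\|x\|_2\le1$ and $y\,w^\top x\ge\gamma$ almost surely for some unit vector $w$.

Classifiers may be randomized. If $f(x)\in[-1,1]$ is the expected answer at $x$, the error is
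$$\mathrm{err}_{\mathcal D}(f)=\mathbb E\,\frac{1-yf(x)}2 .$$
Answering $\mathrm{sign}\,f(x)$ instead at most doubles the error. Running times count arithmetic operations.

**Federated learning —** Observations split as $x=(x^A,x^B)$. Peer $A$ holds $(x_i^A,y_i)$ and peer $B$ holds $x_i^B$. Entity resolution returns a permutation $\pi$ of $[m]$ that maps each block to itself. The learner receives the *linked sample*
$$\hat S=\big\{\big((x_i^A,x^B_{\pi(i)}),\,y_i,\,z_i\big):i\in[m]\big\}.$$
Row $i$ is *true* if $\pi(i)=i$ and *false* otherwise. We write $\hat{\mathbb E}$ for the average over the rows of $\hat S$.

**Key parameters of the permutation —** A *confusion graph* $G$ is a set of ordered pairs $(i,j)$, with $i\ne j$ in the same block. The pair $(i,j)$ means that record $j$ of $B$ can be mistaken for the partner of record $i$ of $A$.

> **Definition 1.** Let $\eta\in[0,1]$ and $\Delta\ge1$. The graph $G$ is **$(\eta,\Delta)$-bounded** if:
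>
> (a) given the keys, $G$ is independent of the observations and classes;
>
> (b) every block of $n$ entities contains at most $\eta n$ pairs of $G$;
>
> (c) every entity occurs in at most $\Delta$ pairs.

> **Definition 2.** A **resolver** is any rule, possibly randomized, that sees $(S,G)$ and returns a block-preserving permutation $\pi$ with the following property. For all but at most $2\sqrt m$ indices $i$, either $\pi(i)=i$ or $(i,\pi(i))\in G$.

For example, take one block and draw $\lfloor\eta m/2\rfloor$ disjoint pairs of entities uniformly at random. Put both orientations of each pair in $G$. This *random transposition graph* is $(\eta,2)$-bounded. The resolver may apply any subset of these transpositions, and may also rearrange $2\sqrt m$ rows of its own choosing.

The learner is not given $G$, $\pi$ or $\eta$.

**The reference measure —** Let $n_z$ be the size of block $z$. For a function $f$ of the observation, put
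$$M[f]=\frac1m\sum_z\frac1{n_z}\sum_{i,j\text{ in block }z}f(x_i^A,x_j^B),\tag{1}$$
where the outer sum is over nonempty blocks. This is a probability measure on at most $m^2$ points. Permuting the records of $B$ within blocks does not change it, so the learner can compute it from $\hat S$.

## 3 Convex losses are not immune to mistakes within classes

We start with the pipeline that links the data and then minimizes a loss.

**Theorem 1.** *Let $0<40\gamma\le\eta\le1$, and let $G$ be the random transposition graph. There are a distribution on $\mathbb R^2$ with margin $\gamma$, and a resolver that never links across classes, for which the following holds with probability tending to $1$ as $m\to\infty$. For every convex differentiable $F$ with $F'(0)<0$ and every $\mu>0$, the minimizer $\hat\theta$ of*
$$\hat{\mathbb E}\,F(y\,\theta^\top x)+\mu\|\theta\|_2^2$$
*gives a classifier $\mathrm{sign}(\hat\theta^\top x)$ of error at least $1/2$.*

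(Proof in Appendix, Subsection 9.1.) The phenomenon resembles known failures of convex losses under label noise [6, 16]. Here no label is wrong and the mean operator $\sum_iy_ix_i$ is exactly preserved, which is the most favourable case for the bounds of [20].

## 4 Learning from linked data via certificates

The algorithm maintains three objects:

- a tentative answer $h(x)\in[-1,1]$;
- the probability $\omega(x)\in[0,1]$ that $x$ has not been classified yet;
- a price $\lambda$, which is the error it accepts per unit of reference mass classified.

A *feature map* $\Phi$ sends observations into the unit ball of a Euclidean space. We write $q_u(x)=\langle u,\Phi(x)\rangle^2$.

> **Algorithm BoostCommit**$(\hat S,M,\varepsilon,\tau)$
>
> Start with $h\equiv0$, $\omega\equiv1$, $\lambda=0$ and an empty list. Repeat the following.
>
> Put $g(x,y)=\omega(x)(1-yh(x))/2$. If $\hat{\mathbb E}g\le\varepsilon$ or $\lambda\ge1$, stop. Otherwise start a round: choose a feature map $\Phi$ and carry out the first step that applies.
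>
> 1. **Boost.** Search for $\|u\|\le1$ and $\sigma\in\{-1,1\}$ with $\sigma\hat{\mathbb E}[g\,y\,q_u]\ge\tau$. If they are found, replace $h$ by $h+\tau\sigma q_u$, clipped to $[-1,1]$.
> 2. **Commit.** Search for $\|u\|\le1$ with $\lambda M[\omega q_u]-\hat{\mathbb E}[gq_u]\ge\tau$. If it is found, append $(q_u,h)$ to the list and replace $\omega$ by $\omega(1-q_u)$.
> 3. **Raise.** Replace $\lambda$ by $\lambda+\varepsilon$.
>
> **Output.** To classify $x$, go through the list. At an entry $(q,h)$, stop with probability $q(x)$ and give a random answer with mean $h(x)$. If the list runs out, use the final $h$.

Each search is an approximate eigenvector computation. We only require it to succeed when the value $2\tau$ is attainable. It can be carried out through the Gram matrix of the rows and of the support of $M$.

The boosting step is the usual one for removing correlations with a class of tests [23]. The commit step compares second moments under two measures, as the spectral filter of [10] does.

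To show that the price stays low, we use the following object. It appears only in the analysis.

> **Definition 3.** Let $\kappa\ge1$ and $\delta>0$. Take finitely many vectors $u_l$ with $\sum_l\|u_l\|^2\le1$, and signs $\sigma_l$. Put $a=\sum_l\sigma_lq_{u_l}$ and $b=\sum_lq_{u_l}$. They form a **$(\kappa,\delta)$-certificate** for $(g,\Phi)$ if
> $$\hat{\mathbb E}\big[g\,(b-\kappa ya)\,1_{\rm true}\big]\le\tfrac14\hat{\mathbb E}[gb]\qquad\text{and}\qquad\hat{\mathbb E}[gb]\ge\delta .$$

**Theorem 2.** *Let $0<\delta\le\varepsilon\le1$, $\kappa\ge1$ and $\tau=\delta/(30\kappa)$. Let $M$ be any probability measure, and let the rows be divided into true and false in any way. BoostCommit stops after at most $\tau^{-2}$ rounds.*

*Suppose moreover that in every round a $(\kappa,\delta)$-certificate exists and*
$$\hat{\mathbb E}[\omega q_u1_{\rm false}]\le\eta M[\omega q_u]+2\tau\qquad\text{for all }\|u\|\le1.\tag{2}$$
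*Then the output has error at most $2(1+\kappa)\eta+2\varepsilon$ on $\hat S$.*

(Proof in Appendix, Subsection 9.2.) The error depends on $\kappa$, while $\delta$ affects only the resources. A certificate may therefore put very little weight on most of the data at no cost in accuracy.

## 5 Bounds on the error for linear separators

For $\gamma\in(0,1/2]$ and an integer $r\ge1$, consider the Newman-type polynomial and its two combinations
$$p(s)=\prod_{j=0}^r(s+\gamma^{j/r}),\qquad a_0(s)=p(s)^2-p(-s)^2,\qquad b_0(s)=p(s)^2+p(-s)^2.\tag{3}$$

**Lemma 3.** *Let $\kappa=\gamma^{-1/(2r)}$.*

*(i) The polynomial $a_0$ is odd, and $a_0(s)\ge0$ for $s\ge0$.*

*(ii) For $s\in[\gamma,1]$ we have $|p(-s)|\le\frac{\kappa-1}{\kappa+1}\,p(s)$ and $\kappa a_0(s)\ge b_0(s)$.*

*(iii) The polynomial $b_0$ is a convex nondecreasing function of $s^2$. It satisfies $b_0(0)\ge2\gamma^{2(r+1)}$ and $b_0(8\gamma)\ge20\,b_0(\gamma)$.*

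(Proof in Appendix, Subsection 9.3.) These polynomials supply the certificates for our main result.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $r\ge1$ be an integer and $\varepsilon\in(0,1/2]$. Assume one of the following:*

*(a) $\mathcal D$ is separable, and $\Gamma=32\sqrt{d+1}$;*

*(b) $\mathcal D$ has a known margin $\gamma$, and $\Gamma=1/\gamma$.*

*There is a learner such that, whenever $m\ge(\Delta+Z)(\Gamma^r/\varepsilon)^C$, it runs in time polynomial in $m$ and $d$, and its output satisfies*
$$\mathbb E\,\mathrm{err}_{\mathcal D}(f)\le\big(3+2\,\Gamma^{1/(2r)}\big)\,\eta+\varepsilon$$
*for every $(\eta,\Delta)$-bounded confusion graph and every resolver.*

(Proof in Appendix, Subsection 9.4.) For bounded $\Delta$ and $Z$, and omitting the additive $\varepsilon$, the theorem gives the following tradeoff.

| $r$ | Error, no margin | Error, margin $\gamma$ | Rows needed |
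|---|---|---|---|
| $1$ | $O(d^{1/4}\eta)$ | $O(\gamma^{-1/2}\eta)$ | $\mathrm{poly}(\Gamma/\varepsilon)$ |
| fixed | $O(d^{1/(4r)}\eta)$ | $O(\gamma^{-1/(2r)}\eta)$ | $\mathrm{poly}(\Gamma/\varepsilon)$ |
| $\lceil\log_4\Gamma\rceil$ | $7\eta$ | $7\eta$ | $\Gamma^{O(\log\Gamma)}\mathrm{poly}(1/\varepsilon)$ |

In the last line, the exponent depends on neither $\eta$ nor $\varepsilon$. A large margin makes learning cheaper, but the same error is reached without one.

## 6 Nonlinear targets and other sources of noise

Certificates can be multiplied, which allows nonlinear targets.

**Theorem 5.** *Let $t\ge1$ and $\gamma\in(0,1/2]$ be known, and let $\varepsilon\in(0,1/2]$. Suppose there are unit vectors $w_1,\dots,w_t$ and a Boolean function $H$ such that, almost surely, $\|x\|_2\le1$, $|w_j^\top x|\ge\gamma$ for all $j$, and*
$$y=H\big(\mathrm{sign}(w_1^\top x),\dots,\mathrm{sign}(w_t^\top x)\big).$$
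*Suppose also that $m\ge(\Delta+Z)\big(\gamma^{-t\log_2(2t)\log_2(1/\gamma)}/\varepsilon\big)^C$, for an absolute constant $C$. Then a learner running in time polynomial in $m$ and $d$ has expected error at most $7\eta+\varepsilon$, for every $(\eta,\Delta)$-bounded confusion graph and every resolver.*

(Proof in Appendix, Subsection 9.5.) For fixed $t$, the cost $(1/\gamma)^{O(\log(1/\gamma))}$ has the same form as the bound of Klivans and Servedio [14] for noise-free intersections of halfspaces.

The algorithm uses entity resolution only to obtain the reference measure. It therefore gives a general result about halfspaces.

**Theorem 6.** *Let $\mathcal Q$ be a distribution on $\mathbb R^d\times\{-1,1\}$ and $\mathcal M$ a distribution on $\mathbb R^d$. Suppose that some $(w,w_0)$ satisfies*
$$\mathcal Q\big(x\in E,\ y(w^\top x-w_0)\le0\big)\le\eta\,\mathcal M(E)\qquad\text{for all measurable }E.$$
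*Let $\Gamma=32\sqrt{d+1}$, let $r\ge1$ be an integer and let $\varepsilon\in(0,1/2]$. Given independent samples from $\mathcal Q$ and from $\mathcal M$, one can compute in time $(\Gamma^r/\varepsilon)^{O(1)}$ a classifier whose expected error on $\mathcal Q$ is at most $(2+2\Gamma^{1/(2r)})\eta+\varepsilon$.*

(Proof in Appendix, Subsection 9.6.) Massart noise is the case where $\mathcal M$ is the marginal of $\mathcal Q$. Every agnostic problem satisfies the hypothesis for some $\mathcal M$, with $\eta$ the error of the halfspace. Thus, in quasi-polynomial time, unlabeled samples that cover the mistakes are enough for a constant-factor guarantee.

## 7 Error of order $\eta$ is unavoidable

Under Massart noise of rate below $1/2$, a learner with unlimited time can make its error on clean data vanish. This is no longer so when both peers hold features.

**Theorem 7.** *Let $\eta\in(0,1]$, let $G$ be the random transposition graph, and let $m$ be sufficiently large. For every learner there are a separable distribution on $\mathbb R^2$, and a resolver that never links across classes, for which the expected error is at least $\eta/6000$.*

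(Proof in Appendix, Subsection 9.7.) The distributions used have a constant margin after a constant feature is added and the observations are rescaled. So the error $7\eta$ is optimal up to a constant factor in both cases of Theorem 4.

## 8 Discussion and conclusion

For linearly separable data, and for confusion graphs as in Definition 1, our results say that

> *whatever the resolver does, a quasi-polynomial learner keeps its error proportional to the rate of confusable pairs.*

The resolver may thus use classes and features, as recommended in [20], without the learner having to model how. By Theorem 1, however, keeping mistakes within classes does not protect convex loss minimization. The learning algorithm has to change too.

The results have limits. The parameter $\eta$ counts possible mistakes, which may be many more than those actually made. Confusability may depend on the data only through the keys. The output is a randomized decision list. We have not optimized the polynomials, run experiments, or addressed privacy.

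The main open question is whether error $O(\eta)+\varepsilon$ can be reached in polynomial time. We prove no lower bound on running time, so the optimality we claim concerns the error alone.

## 9 Appendix: table of contents

- 9.1 Proof of Theorem 1
- 9.2 Proof of Theorem 2
- 9.3 Proof of Lemma 3
- 9.4 Proof of Theorem 4
- 9.5 Proof of Theorem 5
- 9.6 Proof of Theorem 6
- 9.7 Proof of Theorem 7

### 9.1 Proof of Theorem 1

Each peer holds one coordinate. The class is uniform. Independently of it, $yx$ equals $(0,2\gamma)$ or $(4/5,-1/5)$, each with probability $1/2$. The vector $(1,1)/\sqrt2$ has margin at least $\gamma$.

The resolver swaps a pair of $G$ exactly when its two entities have the same class and different values of $yx$. This creates rows with $yx=(0,-1/5)$ and rows with $yx=(4/5,2\gamma)$. Each kind has limiting frequency $\eta/8$. Hence, in probability,
$$c_0:=\hat{\mathbb E}[yx^B1_{x^A=0}]\to\Big(\frac12-\frac\eta8\Big)2\gamma-\frac\eta{40}<0,$$
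$$c_1:=\hat{\mathbb E}[yx^B1_{x^A\ne0}]\to-\frac15\Big(\frac12-\frac\eta8\Big)+\frac{\eta\gamma}4<0 .$$

Assume $c_0,c_1<0$, an event that involves neither $F$ nor $\mu$. Let $(\theta_A,0)$ minimize the objective on the line $\theta_B=0$. Then
$$\tfrac45\hat{\mathbb E}[1_{x^A\neq0}]\,F'(4\theta_A/5)+2\mu\theta_A=0.$$
If $F'(4\theta_A/5)$ were positive, this would give $\theta_A<0$, contradicting convexity and $F'(0)<0$. So $F'(4\theta_A/5)\le0$.

The gradient of the objective at $(\theta_A,0)$ therefore has first coordinate $0$ and second coordinate $F'(0)c_0+F'(4\theta_A/5)c_1>0$. By convexity, the global minimizer has $\hat\theta_B<0$. It misclassifies every entity with $yx=(0,2\gamma)$. ∎

### 9.2 Proof of Theorem 2

**Number of rounds.** The potential $\hat{\mathbb E}[\omega(y-h)^2]$ is nonnegative and starts at $1$. Commits and raises do not increase it.

Since $gy=\omega(y-h)/2$, a boost has $\hat{\mathbb E}[\omega(y-h)\sigma q_u]\ge2\tau$. Clipping can only bring $h$ closer to $y$. So a boost lowers the potential by at least $4\tau^2-\tau^2$, and there are at most $1/(3\tau^2)$ boosts.

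A commit lowers $M[\omega]$ by $M[\omega q_u]$, which is at least $\tau$ because $\lambda<1$. So there are at most $1/\tau$ commits. There are at most $\lceil1/\varepsilon\rceil$ raises. As $\tau\le\varepsilon/30$, the total is at most $\tau^{-2}$.

**The price stays low.** Suppose that a raise occurs while $\lambda\ge2(1+\kappa)\eta$. Let $a,b$ be a certificate for that round.

Both searches failed, so their quadratic forms are at most $2\tau\|u\|^2$ for every $u$. By homogeneity, (2) also holds for every $u$ with $2\tau\|u\|^2$ as its last term. Summing over the vectors $u_l$ gives
$$\hat{\mathbb E}[gya]\le2\tau,\qquad\lambda M[\omega b]\le\hat{\mathbb E}[gb]+2\tau,\qquad\hat{\mathbb E}[\omega b1_{\rm false}]\le\eta M[\omega b]+2\tau .$$
Because $|a|\le b$ and $0\le g\le\omega$, every row satisfies $g(b-\kappa ya)\le(1+\kappa)\omega b$. We use this on false rows and Definition 3 on true rows:
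$$\begin{aligned}
\hat{\mathbb E}[gb]&=\hat{\mathbb E}[g(b-\kappa ya)]+\kappa\hat{\mathbb E}[gya]\\
&\le\tfrac14\hat{\mathbb E}[gb]+(1+\kappa)\big(\eta M[\omega b]+2\tau\big)+2\kappa\tau\\
&\le\tfrac14\hat{\mathbb E}[gb]+\tfrac\lambda2M[\omega b]+(2+4\kappa)\tau\\
&\le\tfrac34\hat{\mathbb E}[gb]+(3+4\kappa)\tau .
\end{aligned}$$
Thus $\hat{\mathbb E}[gb]\le28\kappa\tau<\delta$, a contradiction. The final price $\lambda_*$ is therefore at most $2(1+\kappa)\eta+\varepsilon$.

**The error.** If $\lambda_*\ge1$, the claimed bound is at least $1$ and there is nothing to prove. Otherwise the final weight satisfies $\hat{\mathbb E}g\le\varepsilon$.

Let $g_j,\omega_j,q_j$ be the values at the $j$th commit, before the update. The probability of stopping at entry $j$ and answering wrongly on $(x,y)$ is $g_j(x,y)q_j(x)$. The error on $\hat S$ is therefore
$$\sum_j\hat{\mathbb E}[g_jq_j]+\hat{\mathbb E}g\le\lambda_*\sum_jM[\omega_jq_j]+\varepsilon\le\lambda_*+\varepsilon .$$
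The last step holds because $\omega_jq_j=\omega_j-\omega_{j+1}$, so the sum telescopes. ∎

### 9.3 Proof of Lemma 3

Write $\xi_j=\gamma^{j/r}$. For $s\ge0$, every factor $|\xi_j-s|/(\xi_j+s)$ of $|p(-s)|/p(s)$ is at most $1$. This proves (i).

Consecutive nodes have ratio $\kappa^2$. So every $s\in[\gamma,1]$ is within a factor $\kappa$ of some node, and the corresponding factor is at most $(\kappa-1)/(\kappa+1)$. It follows that
$$\frac{a_0(s)}{b_0(s)}\ge\frac{(\kappa+1)^2-(\kappa-1)^2}{(\kappa+1)^2+(\kappa-1)^2}=\frac{2\kappa}{\kappa^2+1}\ge\frac1\kappa ,$$
which proves (ii).

The polynomial $b_0$ is even with nonnegative coefficients, so it is convex and nondecreasing in $s^2$. Also $b_0(0)=2p(0)^2\ge2\gamma^{2(r+1)}$.

Since $\xi_r=\gamma$, we have $p(-\gamma)=0$ and $p(8\gamma)\ge\frac92p(\gamma)$. Hence $b_0(8\gamma)\ge\frac{81}4b_0(\gamma)$, which proves (iii). ∎

### 9.4 Proof of Theorem 4

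We first prove uniform bounds that hold for all resolvers. We then derive a helper lemma, and finally construct the certificates.

#### 9.4.1 Uniform bounds

Throughout, $\varsigma_i$ and $\varsigma_{il}$ are independent uniform signs. A family $\mathcal F$ of feature maps has *complexity* $v\ge1$ if, for all $n$ and all points $x_1,\dots,x_n$,
$$\mathbb E\sup_{\Phi\in\mathcal F,\ \|u\|\le1}\ \sum_i\varsigma_i\langle u,\Phi(x_i)\rangle\le\sqrt{vn}.$$
A single feature map has complexity $1$.

Call the functions $\langle u,\Phi(\cdot)\rangle$, with $\|u\|\le1$ and $\Phi\in\mathcal F$, *basic*. Put $T=\lceil\tau^{-2}\rceil$. We define two classes that do not depend on the data.

- $\mathcal C_1$ consists of the products $c_0^2\prod_{j=1}^T(1-c_j^2)$ with all $c_j$ basic. It contains every function $\omega q_u$ that can occur in (2).
- $\mathcal C_2$ consists of the expected answers of the classifiers built in $T$ steps of the following form, starting from $h\equiv0$. Take basic functions $c,c_+,c_-$, append $(c^2,h)$ to the list, and replace $h$ by the clipped value of $h+\tau c_+^2-\tau c_-^2$.

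Since zero is basic, $\mathcal C_2$ contains every output of BoostCommit.

**Lemma 8.** *There is $R=O(\tau^{-3}\sqrt v)$ such that, for $\mathcal C\in\{\mathcal C_1,\mathcal C_2\}$ and any points $x_1,\dots,x_n$,*
$$\mathbb E\sup_{f\in\mathcal C}\sum_i\varsigma_if(x_i)\le R\sqrt n .$$

*Proof.* Each class has the form $\{\Psi(c_1,\dots,c_N)\}$, where $\Psi$ is fixed, the $c_l$ are basic and $N\le3T$.

The function $\Psi$ is $4$-Lipschitz in each coordinate on $[-1,1]^N$. This is clear for $\mathcal C_1$. For $\mathcal C_2$, changing $c$ by $e$ changes one stopping probability by at most $2|e|$, and so changes the expected answer by at most $4|e|$. Changing $c_\pm$ by $e$ changes every later $h$ by at most $2\tau|e|$.

So $\Psi$, extended to $\mathbb R^N$ by clipping its arguments, is $L$-Lipschitz in Euclidean norm with $L=4\sqrt N$. For such a function, Maurer's inequality [18] states that
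$$\mathbb E\sup\sum_i\varsigma_i\Psi\big(c_1(x_i),\dots,c_N(x_i)\big)\le\sqrt2\,L\;\mathbb E\sup\sum_{i,l}\varsigma_{il}c_l(x_i).$$
The right side is at most $\sqrt2LN\sqrt{vn}$. ∎

**Lemma 9.** *Let $M$ be as in (1). For every $(\eta,\Delta)$-bounded graph and every resolver,*
$$\mathbb E\sup_{f\in\mathcal C_1}\Big(\hat{\mathbb E}[f1_{\rm false}]-\eta M[f]\Big)\le7R\sqrt{\frac\Delta m}+\frac Zm+\frac2{\sqrt m}.$$

*Proof.* Condition on the keys and on $G$. By Definition 1(a), the entities remain independent, and entity $i$ has law $\mathcal D(\cdot\mid z_i)$.

Write $f_{ij}=f(x_i^A,x_j^B)\in[0,1]$. For distinct $i,j$ in block $z$, the mean of $f_{ij}$ depends only on $z$. Call it $\bar f_z$.

Let $J$ be a fixed set of at most $m$ such pairs, with every entity in at most $\Delta'$ of them. Put
$$e_J(f)=\frac1m\sum_{(i,j)\in J}(f_{ij}-\bar f_{z_i}).$$
Greedy colouring splits $J$ into at most $2\Delta'$ sets $J_c$, within each of which no two pairs share an entity. The terms in each set are independent. Symmetrization, Lemma 8 and the Cauchy–Schwarz inequality give, for either sign,
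$$\mathbb E\sup_f\,\pm e_J(f)\le\frac{2R}m\sum_c\sqrt{|J_c|}\le2R\sqrt{2\Delta'/m}.\tag{4}$$

All but at most $2\sqrt m$ false rows are pairs of $G$. Since $f\ge0$, Definition 1(b) gives, whatever the resolver does,
$$\hat{\mathbb E}[f1_{\rm false}]\le\frac2{\sqrt m}+e_G(f)+\frac\eta m\sum_{z:n_z\ge2}n_z\bar f_z.\tag{5}$$

To compare the last sum with $M[f]$, order each block with $n_z\ge2$ cyclically. Choose for it a uniform shift in $\{1,\dots,n_z-1\}$, and let $J$ pair each entity with its shift. Then $\Delta'=2$. Averaging over the shifts,
$$\frac1m\sum_{z:n_z\ge2}n_z\bar f_z+\mathbb E_J\,e_J(f)=\frac1m\sum_{z:n_z\ge2}\frac1{n_z-1}\sum_{i\ne j\text{ in block }z}f_{ij}\le M[f]+\frac Zm .$$
The inequality holds because replacing $1/(n_z-1)$ by $1/n_z$ changes the contribution of a block by at most $1/m$.

Substitute this in (5), and apply (4) to $G$ and to each $J$. The result follows from $\eta\le1$ and $2\sqrt{2\Delta}+4\le7\sqrt\Delta$. ∎

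#### 9.4.2 Helper lemma

**Lemma 10.** *Run BoostCommit with $M$ as in (1), with parameters as in Theorem 2, and with feature maps from a family of complexity $v$. Suppose that, with probability at least $1-\varepsilon$, a $(\kappa,\delta)$-certificate exists in every round. If $m\ge C'(\Delta+Z)v\tau^{-10}$ for a large absolute constant $C'$, then*
$$\mathbb E\,\mathrm{err}_{\mathcal D}(f)\le(3+2\kappa)\eta+6\varepsilon .$$

*Proof.* The bound of Lemma 9 is at most $\varepsilon\tau$. The supremum there is nonnegative, since $0\in\mathcal C_1$. By Markov's inequality, (2) holds in all rounds with probability at least $1-\varepsilon$.

By Theorem 2, the expected error on $\hat S$ is therefore at most $2(1+\kappa)\eta+4\varepsilon$.

The samples $S$ and $\hat S$ differ in at most $\eta m+2\sqrt m\le(\eta+\varepsilon)m$ rows. Finally, symmetrization and Lemma 8 give
$$\mathbb E\sup_{f\in\mathcal C_2}\big(\mathrm{err}_{\mathcal D}(f)-\mathrm{err}_S(f)\big)\le R/\sqrt m\le\varepsilon .$$
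Adding the three bounds proves the lemma. ∎

#### 9.4.3 Certificates with a margin

Put $k=r+1$, $\kappa=\gamma^{-1/(2r)}$ and
$$\Phi_k(x)=\big((1,x)/\sqrt3\big)^{\otimes k}.$$
Any combination of a record of $A$ and a record of $B$ has squared norm at most $2$. So $\|\Phi_k\|\le1$ on all points that occur. Inner products of feature vectors take $O(d+k)$ operations.

The vectors
$$u_\pm=\frac{3^{k/2}}{\sqrt{2\cdot6^k}}\ \bigotimes_{j=0}^r(\gamma^{j/r},\pm w)\tag{6}$$
each have squared norm at most $1/2$. Give $u_\pm$ the sign $\pm$. With $s=w^\top x$, Definition 3 then has
$$a=\frac{a_0(s)}{2\cdot6^k},\qquad b=\frac{b_0(s)}{2\cdot6^k}.$$

True rows have $ys\in[\gamma,1]$, so they satisfy $b-\kappa ya\le0$ by Lemma 3(i) and (ii). By Lemma 3(iii), $b\ge(\gamma^2/6)^k$ everywhere. Every round has $\hat{\mathbb E}g>\varepsilon$. Hence (6) is a $(\kappa,\delta)$-certificate in every round, with $\delta=\varepsilon(\gamma^2/6)^k$.

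Here $v=1$ and $1/\tau\le(\Gamma^r/\varepsilon)^{O(1)}$. Lemma 10, with $\varepsilon/6$ in place of $\varepsilon$, proves the error bound of case (b). There are at most $\tau^{-2}\le m$ rounds, each taking time polynomial in $m$ and $d$.

#### 9.4.4 Certificates without a margin

Put $D=d+1$, $\bar x=(1,x)$ and $\bar w=(-w_0,w)$. True rows satisfy $y\,\bar w^\top\bar x>0$. In this subsection, $\gamma$ denotes $1/\Gamma=1/(32\sqrt D)$, and $k$ and $\kappa$ are defined from $r$ and $\gamma$ as before. We use the following result.

> **Approximate Forster decomposition [9].** Given a multiset $X$ of nonzero points of $\mathbb R^D$, a randomized algorithm uses $\mathrm{poly}(D,|X|)$ operations and returns, with high probability, a nonzero subspace $V$ and an invertible linear map $L:V\to\mathbb R^{\dim V}$ with two properties. First, $|X\cap V|\ge|X|\dim V/D$. Second, for every unit vector $e$, the average of $(e^\top L\bar x)^2/\|L\bar x\|_2^2$ over $\bar x\in X\cap V$ is at least $1/(2\dim V)$.

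Both properties can be checked. By repetition, we may assume that all our calls succeed, except with total probability $\varepsilon$. If one fails, the algorithm stops.

**The feature map.** In each round, put $N=\lceil2D/\varepsilon\rceil$ and $g'=\lfloor Ng\rfloor/N$. Apply the decomposition to the multiset containing $Ng'$ copies of each row's vector $\bar x$.

For $\bar x\in V$, compute a number $\nu(x)$ by starting from $\|L\bar x\|_\infty$ and doubling until $\nu(x)^2\ge\|L\bar x\|_2^2$. Put $\zeta(x)=L\bar x/\nu(x)$, padded with zeros to dimension $D$. Then $1/2\le\|\zeta(x)\|_2\le1$. The feature map of the round is
$$\Phi(x)=\Phi_k(\zeta(x))\ \text{ if }\bar x\in V,\qquad\Phi(x)=0\ \text{ otherwise.}$$

**Its complexity.** The function $\langle u,\Phi(x)\rangle$ has $D^{O(k)}$ real parameters, describing $u$, $V$ and $L$. It is computed with $D^{O(k)}$ arithmetic operations and comparisons.

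A class of sets with $n_1$ real parameters, whose membership test takes $n_2$ such operations, has VC dimension $O(n_1n_2)$ [11]. So the subgraphs of the basic functions have VC dimension $v'=D^{O(k)}$.

For a $[-1,1]$-valued class whose subgraphs have VC dimension $v'$, the expected supremum of a Rademacher sum over $n$ points is $O(\sqrt{v'n})$ [24, Sections 2.2 and 2.6]. Our family therefore has complexity $v=D^{O(k)}$.

**The certificate.** Suppose first that $\bar w$ is not orthogonal to $V$. Choose a unit vector $w'$ such that, on $V$, the linear form $w'^\top L\bar x$ is a positive multiple of $\bar w^\top\bar x$. If $\bar w$ is orthogonal to $V$, then $V$ contains no true row, and we take any unit vector $w'\in\mathbb R^{\dim V}$. In both cases, $s=w'^\top\zeta(x)$ satisfies $ys>0$ on all true rows in $V$.

Put $\mu_V=\hat{\mathbb E}[g1_V]$. Since $\hat{\mathbb E}g>\varepsilon$, we have $\hat{\mathbb E}g'\ge\varepsilon/2$. The first property of the decomposition gives $\hat{\mathbb E}[g'1_V]\ge\varepsilon/(2D)\ge1/N$. As $g'\le g\le g'+1/N$,
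$$\frac\varepsilon{2D}\le\mu_V\le2\,\hat{\mathbb E}[g'1_V].$$
The second property and $\|\zeta\|_2\ge1/2$ then give
$$\hat{\mathbb E}[g1_Vs^2]\ge\frac{\hat{\mathbb E}[g'1_V]}{8D}\ge\frac{\mu_V}{16D}=(8\gamma)^2\mu_V .$$

Take the vectors (6) with $w'$ in place of $w$, and put $W=2\cdot6^k$. Then $a=1_Va_0(s)/W$ and $b=1_Vb_0(s)/W$. By Lemma 3(iii) and Jensen's inequality,
$$\hat{\mathbb E}[gb]\ge\frac{\mu_Vb_0(8\gamma)}W\ge\frac{20\,\mu_Vb_0(\gamma)}W.\tag{7}$$

A true row in $V$ with $ys\ge\gamma$ has $b-\kappa ya\le0$. A true row in $V$ with $0<ys<\gamma$ has $ya\ge0$, so $b-\kappa ya\le b_0(\gamma)/W$. Rows outside $V$ contribute nothing. By (7),
$$\hat{\mathbb E}[g(b-\kappa ya)1_{\rm true}]\le\frac{\mu_Vb_0(\gamma)}W\le\tfrac1{20}\hat{\mathbb E}[gb].$$
Inequality (7) also gives $\hat{\mathbb E}[gb]\ge\delta$ with $\delta=\frac\varepsilon{2D}(\gamma^2/6)^k$. So we have a $(\kappa,\delta)$-certificate.

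Both $v$ and $1/\tau$ are at most $(\Gamma^r/\varepsilon)^{O(1)}$, and each round takes time polynomial in $m$ and $d$. Lemma 10, with $\varepsilon/6$ in place of $\varepsilon$, proves case (a). ∎

### 9.5 Proof of Theorem 5

Take $r=\lceil\log_4(1/\gamma)\rceil$ in (3). Lemma 3(ii) then gives $|p(-s)|\le p(s)/3$ on $[\gamma,1]$. Put $\ell=\lceil\log_9(4t)\rceil$, $k=t\ell(r+1)$ and $s_j=w_j^\top x$. We use the fixed feature map $\Phi_k$.

For $e\in\{-1,1\}^t$, the polynomial $\prod_jp(e_js_j)^\ell$ is a product of $k$ affine factors. As in (6), there is a vector $u_e$ with $\|u_e\|^2\le2^{-t}$ and
$$q_{u_e}(x)=\frac1{2^t6^k}\prod_{j=1}^tp(e_js_j)^{2\ell}.$$
Give $u_e$ the sign $H(e)$. Then
$$b=\frac1{2^t6^k}\prod_{j=1}^t\big(p(s_j)^{2\ell}+p(-s_j)^{2\ell}\big)\ge(\gamma^2/6)^k,$$
because each factor is an even polynomial with nonnegative coefficients, and so is at least $2p(0)^{2\ell}$.

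On a true row, consider the term with $e_j=\mathrm{sign}(s_j)$ for all $j$. It has sign $y$, and its share of $b$ is at least
$$(1+9^{-\ell})^{-t}\ge1-t9^{-\ell}\ge3/4.$$
Hence $ya\ge b/2$.

This gives a certificate in every round, with $\kappa=2$ and $\delta=\varepsilon(\gamma^2/6)^k$. Since $k=O(t\log_2(2t)\log_2(1/\gamma))$, the theorem follows from Lemma 10 with $v=1$ and with $\varepsilon/6$ in place of $\varepsilon$. ∎

### 9.6 Proof of Theorem 6

Draw $m$ rows from $\mathcal Q$, and let $M$ be the empirical measure of $m$ points from $\mathcal M$. Call a row true if $y(w^\top x-w_0)>0$, and false otherwise.

Run the learner of Subsection 9.4.4. Its certificates use only the separation of the true rows, so they still exist.

For $f\in\mathcal C_1$, the hypothesis gives $\mathbb E_{\mathcal Q}[f1_{\rm false}]\le\eta\,\mathbb E_{\mathcal M}f$. We symmetrize each sample and apply Lemma 8, once to the false rows and once to the reference points. As we may assume $\eta\le1$, this yields
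$$\mathbb E\sup_{f\in\mathcal C_1}\big(\hat{\mathbb E}[f1_{\rm false}]-\eta M[f]\big)\le4R/\sqrt m .$$

Take $m=\lceil C'v\tau^{-10}\rceil$. As in Lemma 10, the expected error on the rows is at most $2(1+\kappa)\eta+4\varepsilon$. Passing to $\mathcal Q$ adds at most $R/\sqrt m\le\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

### 9.7 Proof of Theorem 7

**Two distributions.** Put $q=\eta/1000$. For $\sigma\in\{-1,1\}$, define $\mathcal D_\sigma$ as follows. The class is uniform, and $x=y\,(\alpha,\beta)$ with $\alpha,\beta\in\{0,1\}$. In both classes,
$$\Pr(\alpha=0)=\Pr(\beta=0)=1/10.$$
The probability of $\alpha=\beta=0$ is $q$ in class $\sigma$, and $0$ in class $-\sigma$.

The affine function $x^A+x^B+\sigma/2$ separates $\mathcal D_\sigma$. The origin has mass $q/2$ and class $\sigma$.

**The resolver.** Call a pair of $G$ *usable* if its entities have the same class and their values of $(\alpha,\beta)$ are $(0,1)$ and $(1,0)$. Swapping such a pair creates one row of type $(0,0)$ and one of type $(1,1)$.

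With probability $1-o(1)$, each class has at least $\eta m/500$ disjoint usable pairs, and fewer than $\lceil qm\rceil$ entities of type $(0,0)$. On this event the resolver swaps, in each class, a uniformly random set of usable pairs. The size of the set is chosen so that the class ends with exactly $\lceil qm\rceil$ rows of type $(0,0)$. Outside this event the resolver does nothing.

On this event, the multiset of linked rows is determined by three numbers per class: its size, its number of entities with $\alpha=0$, and its number with $\beta=0$. The law of the linked sample is exchangeable, so the order of the rows carries no further information. Up to $o(1)$ in total variation, it is enough to compare the laws of these counts.

**The counts are close in law.** The class sizes have the same law under both distributions, so we condition on them. The following computation is the binary case of the one in [1].

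Consider a class with $n$ entities. Let $\phi$ be the indicator of $0$, standardized to have mean $0$ and variance $1$. Let $\rho$ be the correlation of $\alpha$ and $\beta$. In all cases, $|\rho|\le0.01/0.09=1/9$.

Relative to independent $\alpha$ and $\beta$, the likelihood ratio of the entities is $\prod_i(1+\rho\,\phi(\alpha_i)\phi(\beta_i))$. Its conditional expectation given the two counts is
$$\sum_{j=0}^n\rho^j\,K_j(\alpha)K_j(\beta),\qquad K_j(\alpha)=\binom nj^{-1/2}\sum_{|I|=j}\prod_{i\in I}\phi(\alpha_i).$$
The $K_j$ are orthonormal. So the $\chi^2$-divergence of the counts from the independent case is $\sum_{j=1}^n\rho^{2j}\le1/80$. Their total variation distance from it is at most $\frac12\sqrt{1/80}<0.056$.

Apply the triangle inequality in each of the two classes. The laws of the linked sample under $\mathcal D_1$ and $\mathcal D_{-1}$ are then within $0.224+o(1)$, which is less than $1/4$ for large $m$.

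**Conclusion.** For any learner, the probabilities of misclassifying the origin under the two distributions sum to at least $3/4$. Under one of them, the expected error is at least $\frac38\cdot\frac q2\ge\eta/6000$. ∎
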